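# The Universality of Piecemeal Underdetermination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies of overlapping sets of variables may leave several causal theories standing. Which sets of theories can be left? I show that, as far as a designated group of *target* variables is concerned, all of them can. The setting is that of Mayo-Wilson (2011): theories are acyclic graphs without latent variables, the Markov and faithfulness conditions hold, and a study reports the conditional independences among the variables it measures. For any nonempty set of causal orders on the targets, I construct auxiliary variables, a true theory, and a series of studies that leave exactly those orders open. No study measures more than three variables, or more than one target. Any nonempty set of graphs of direct causation relative to the targets can likewise be left open by studies of four variables. For direct causation relative to all the variables, studies of $d+2$ variables suffice, provided each target has at most $d\ge 2$ direct causes among the targets. The bounds $3$, $4$, and $d+2$ are all optimal.

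## 1 Introduction

Much of what medicine knows about causes was never observed in any one place. One cohort records diet and blood pressure, a second records blood pressure and kidney function, and a third records kidney function and drug use. Each study eliminates some causal theories. What researchers have learned, collectively, is that the truth lies among the theories that survive. To understand what this kind of inquiry can teach, one must know what the set of survivors can look like.

Danks (2005) showed that overlapping studies can settle questions about variables that are never measured together. Tillman, Danks, and Glymour (2008) gave a procedure for finding the survivors. Later procedures translate the evidence into a propositional formula and pass it to a satisfiability solver (Triantafillou, Tsamardinos, and Tollis 2010; Hyttinen et al. 2013; Triantafillou and Tsamardinos 2015). On the negative side, Mayo-Wilson (2011) exhibited pairs of theories, differing in one edge, that a single large study would distinguish but smaller studies cannot. He closed by asking which features of a causal theory can be learned from different series of studies. Mayo-Wilson (2014) went on to investigate how often information is lost, and how much.

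The survivors are well understood when *every* set of $k$ variables is measured. Wienöbst and Liśkiewicz (2020) show how to summarize them in one partially directed graph, and Kocaoglu (2023) gives a graphical criterion for two theories to be indistinguishable. Actual research is far less regular. One might still hope that the survivors of an irregular series of small studies obey some structural law. For instance, one might expect that whenever two very different accounts of the variables of interest survive, some intermediate account survives too.

This paper shows that, once the studies may include auxiliary variables, there is no such law. Any consistent hypothesis about which targets cause which others is, in some possible situation, *exactly* what a series of three-variable studies establishes about those relations. This is a converse to the satisfiability encodings: they turn evidence into formulas, and I turn arbitrary formulas into evidence. I prove corresponding results for two notions of direct causation, and determine the smallest study size that suffices in each of the three cases.

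Section 2 describes the framework. Section 3 explains the idea of the construction and discusses four theorems. Complete proofs are in the Appendix.

## 2 Causal Theories and Observational Studies

A *causal theory* over a finite set $V$ of variables is a directed acyclic graph (DAG) on $V$. I assume the Causal Markov and Causal Faithfulness conditions (Spirtes, Glymour, and Scheines 2000). Thus $x$ and $y$ are independent given $S$, written $x\perp y\mid S$, just in case $S$ d-separates them in the true theory.

A *study* is a subset of $V$. Its *outcome* is the list of all true statements $x\perp y\mid S$ whose variables it contains. Given a series $\mathcal U$ of studies, write $H\equiv_{\mathcal U}G$ if the theories $H$ and $G$ predict the same outcome for every study in $\mathcal U$. This is Mayo-Wilson's notion of indistinguishability. The rival $H$ may be any DAG on $V$; no temporal order or sparsity is assumed.

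Often only some of the variables are of interest in themselves. Call these the *targets*, and let $C\subseteq V$ be the set of them. A theory says three kinds of thing about the targets.

- Its **causal order** has $a<b$ when there is a directed path from $a$ to $b$. This is a strict partial order on $C$.
- Its **relative graph** has $a\to b$ when some directed path from $a$ to $b$ passes through no other target. This records direct causation relative to $C$.
- Its **restriction** has $a\to b$ when the theory itself contains that edge. This records direct causation relative to $V$.

For example, let the theory be

$$\text{Salt}\longrightarrow\text{Fluid Retention}\longrightarrow\text{Blood Pressure}\longrightarrow\text{Stroke},$$

and let every variable except fluid retention be a target. Salt precedes stroke in the causal order, but the relative graph has no edge between them. The relative graph has an edge from salt to blood pressure, but the restriction does not.

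A *hypothesis* is a nonempty set $\mathcal F$ of possible causal orders on $C$. Say that a set $V\supseteq C$, a theory $G$ over $V$, and a series $\mathcal U$ **realize** $\mathcal F$ if

$$\{\text{causal order of }H \;:\; H\equiv_{\mathcal U}G\}=\mathcal F .$$

Realization of a set of relative graphs, or of restrictions, is defined in the same way. Both inclusions matter: when $G$ is true, the studies must refute everything outside $\mathcal F$ and nothing inside it.

The true theory is part of a realization. The results below therefore describe the evidential situations that can arise. They do not promise that a researcher can bring about such a situation whatever the truth may be.

## 3 What Piecemeal Evidence Can Say

Suppose a gene $u$ is associated with a disease $o$. One study finds that the association vanishes given a protein $y$. Another finds that it vanishes given a protein $z$. If neither protein causes the gene, both must lie on a single causal path to the disease. But the studies do not say which comes first:

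$$u\to y\to z\to o\qquad\text{or}\qquad u\to z\to y\to o .$$

This is a standard example of inference from overlapping data (see Tsamardinos, Triantafillou, and Lagani 2012). I use it as a *switch*, whose two positions are "on" and "off" respectively. The evidence shows that the switch is in one position or the other without showing which.

Now let a variable $v$ cause $y$, and let a variable $t$ be caused by $z$ and by the members of a set $S$. When the switch is on, $v$ influences $t$, and a study finding $x\perp t\mid S$ shows that $x\perp v\mid S$. When it is off, the same finding says nothing about $v$. If further studies show that at least one of several switches is on, then the evidence establishes a *disjunction* of independences without favoring any disjunct.

Two obstacles remain. A rival theory need not respect this wiring, so the wiring must itself be certified by studies. And a study reports every independence among its variables, so the certifying studies threaten to reveal the positions of the switches. The construction in the Appendix overcomes both.

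**Theorem 1** *Every nonempty set of causal orders on $C$ can be realized by studies that each measure at most three variables, and at most one target. If $|C|\ge3$, some such set cannot be realized by studies of at most two variables.*

Three cases show the range of the theorem. If $\mathcal F$ has one member, the causal order is learned completely, although no two targets are ever measured together. This carries Danks's phenomenon as far as it can go. If $\mathcal F$ consists of a linear order and its reverse, then exactly two accounts of the targets survive, and they disagree about every pair. Finally, let the targets be a hundred exposures and a disease. The evidence may establish that an odd number of the exposures cause the disease, while leaving open every combination of answers for any ninety-nine of them.

In the last case, a summary that marks each causal claim as established, refuted, or open would mark every claim open. Yet the evidence excludes half of the possible lists of the disease's causes.

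Direct causation among the targets requires one more variable per study.

**Theorem 2** *Every nonempty set of DAGs on $C$ can be realized, as a set of relative graphs, by studies of at most four variables. If $|C|\ge4$, some such set cannot be realized by studies of at most three variables.*

No fixed size works for restrictions. The obstacle is the one Mayo-Wilson identified: if $a$ influences $b$ through many mediators, small studies cannot exclude an edge from $a$ to $b$. The next theorem shows that, for graphs with a bounded number of parents, this obstacle determines the threshold exactly.

**Theorem 3** *Let $d\ge2$. Every nonempty set of DAGs on $C$ in which each variable has at most $d$ parents can be realized, as a set of restrictions, by studies of at most $d+2$ variables. If $|C|\ge d+2$, some such set cannot be realized by studies of at most $d+1$ variables.*

In all three theorems, the set that cannot be realized has just one member. So below the threshold, some single account of the targets can never be established. At the threshold, every disjunction of the accounts in question can be exactly what is established.

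Auxiliary variables are indispensable. With $V=C$ and $|C|=n$, there are at most $3^{n^2}2^{2^n}$ choices of $G$ and $\mathcal U$. But there are at least $2^{\lfloor n^2/4\rfloor}$ causal orders, and so for large $n$ far more hypotheses than choices.

The number of variables needed depends on how hard the hypothesis is to state. A *description* of $\mathcal F$ is a formula in conjunctive normal form, built from the propositions "$a<b$" and any extra letters, such that a causal order belongs to $\mathcal F$ just in case some assignment to the extra letters makes the formula true.

**Theorem 4** *Fix $k\ge3$. Let $\mathcal F$ be a nonempty set of causal orders on $n\ge2$ targets. Let $L$ be the length of its shortest description, and let $N$ be the least $|V|$ in a realization by studies of at most $k$ variables. Then*

$$N=O\big((n+L)^2\big)\qquad\text{and}\qquad L\le N^{O(k)} .$$

*Moreover, given $G$, variables $a,b$, and a series $\mathcal U$ of studies of at most three variables, it is coNP-complete to decide whether $a$ causes $b$, directly or indirectly, in every $H\equiv_{\mathcal U}G$.*

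Up to a polynomial, then, small studies are exactly as concise as propositional descriptions. The hypothesis about an odd number of exposures, for instance, needs only polynomially many variables. Computational hardness is familiar in causal discovery (Chickering, Heckerman, and Meek 2004). Here it is a by-product of expressive power, and it persists when one is handed a theory that fits all the evidence.

## 4 Conclusion

Mayo-Wilson's theorems show that piecemeal evidence can leave an edge undecided. I have argued that, on a set of targets, it can leave any pattern of questions undecided while deciding the rest. No stronger statement about which sets can survive is possible, and the study sizes cannot be reduced. Any structural law for what survives must therefore rest on further assumptions, such as a regular series of studies, a limit on auxiliary variables, or background knowledge about the truth.

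Two questions remain. First, the numerical distributions measured in a study can carry more information than its independences (see, e.g., Liu and Chen 2026). Do the theorems hold when rival theories must reproduce those distributions? Second, my proofs use the assumption that $V$ contains all common causes of its members. What are the thresholds when rivals may posit variables that no study measures?

## 5 Appendix

Write $x\leadsto y$ if $x$ is an ancestor of $y$, counting each variable as its own ancestor. Write $x\sim y$ if $x$ and $y$ have a common ancestor; for distinct variables this is unconditional dependence. A set is *ancestral* if it contains all ancestors of its members.

I use three standard facts, for distinct $x,y\notin S$.

- **Walks** (Koster 2002). $x\not\perp y\mid S$ if and only if some walk from $x$ to $y$ is *open*: every occurrence of a collider is in $S$, and every occurrence of a non-collider is outside $S$. Walks may repeat vertices and edges.
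- **Moralization** (Lauritzen et al. 1990). Take the subgraph on the ancestors of $\{x,y\}\cup S$, join any two parents of a common child, and drop directions. Then $x\perp y\mid S$ if and only if $S$ separates $x$ from $y$ in this *moral graph*.
- **The local Markov property.** Given its parents, a variable is independent of each of its other non-descendants.

In particular, statements about an ancestral set are decided by the subgraph on that set, and a dependence in a subgraph persists in the whole graph.

Write $[p,q,p']$ to mean that $p\sim p'$ and $p\perp p'\mid q$. Parts (a)–(c) of the first lemma are familiar; compare Claassen and Heskes (2011).

**Lemma 1** *In any DAG:*

*(a) If $x\sim y$ and $y\leadsto z$, then $x\sim z$.*

*(b) If $[p,q,p']$, then $p\perp p'\mid q$ is the only independence among these three variables.*

*(c) If $[p,q,p']$ and $q\not\leadsto p$, then $q\leadsto p'$. If also $[p,q',p']$ and $q'\not\leadsto p$, then $q\leadsto q'$ or $q'\leadsto q$.*

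*(d) Suppose that $[h,z,z']$, that $z\not\leadsto h$, and that $z'\not\perp t\mid z$. If $c\sim z$ for every ancestor $c$ of $t$, then $z\leadsto t$.*

**Proof:** Part (a) is immediate. For (b) and (c), fix a collider-free path between $p$ and $p'$. It must contain $q$. Its segments from $p$ to $q$ and from $q$ to $p'$ each avoid the third variable, which gives (b). The vertices of this path that are not ancestors of $p$ all lie on one directed path to $p'$, which gives (c).

For (d), note that $h\sim z$ by (b). Since $z\not\leadsto h$, a collider-free path from $h$ to $z$ ends in an arrow into $z$. Consequently:

$(*)$ No collider-free walk from $z'$ ends in an arrow into $z$ while avoiding $z$ before its end.

Otherwise, joining the two at $z$ would give a walk from $z'$ to $h$ that is open given $z$.

Take a walk from $z'$ to $t$ that is open given $z$. If it visits $z$, its segment up to the first visit contradicts $(*)$. So it avoids $z$ and has no colliders. It therefore consists of directed paths from some $c$ to $z'$ and to $t$. By hypothesis, $c$ and $z$ have a common ancestor $c'$. If $z\not\leadsto t$, then $z\not\leadsto c$, so a directed path from $c'$ to $c$ avoids $z$. The walk from $z'$ back to $c$, back to $c'$, and forward to $z$ then contradicts $(*)$. □

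**Definition 1** *Let $\mathcal B$ be a nonempty set of DAGs on $W$. A statement $x\perp v\mid S$ about $W$, with its second variable $v$ distinguished, is **admissible** if:*

1. *In every $B\in\mathcal B$, $c\sim v$ for all $c\in W$.*
2. *All members of $\mathcal B$ predict the same outcome for the study $\{x\}\cup S$.*
3. *When a new childless variable $t$ with parent set $S$ is added to any $B\in\mathcal B$, the only independence within $\{x,t\}\cup S$ that mentions $t$ is $x\perp t\mid S$.*

*A **clause** is a nonempty disjunction of admissible statements.*

An admissible statement may be true in some members of $\mathcal B$ and false in others. The next lemma is the main construction.

**Lemma 2** *Let $\Phi$ be a finite set of clauses, each true in every $B\in\mathcal B$. There are a set $V\supseteq W$, a series $\mathcal U$, and DAGs $B^*$ on $V$, one for each $B\in\mathcal B$, such that:*

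*(i) $W$ is ancestral in $B^*$, and the subgraph of $B^*$ on $W$ is $B$.*

*(ii) All the graphs $B^*$ are $\mathcal U$-indistinguishable.*

*(iii) If $H\equiv_{\mathcal U}B^*$, then $W$ is ancestral in $H$, and $H$ satisfies every clause of $\Phi$.*

*(iv) Each study either has at most three variables, at most one of them in $W$, or has the form $\{x,t\}\cup S$ or $\{c,v,y\}$, where $x\perp v\mid S$ occurs in $\Phi$, $c\in W$, and $t,y\notin W$.*

*There are three new variables per clause and seven per occurrence of a statement. The set $V$ and the series $\mathcal U$ are computable in polynomial time from $W$ and $\Phi$, and $B^*$ from $B$ and $\Phi$.*

**Proof:** *The graphs.* For each clause, introduce variables $m,r,r'$. For each of its disjuncts $x\perp v\mid S$, introduce a *block* of variables $u,s,y,z,z',t,o$. All these variables *belong to* the clause. I omit the subscripts that distinguish different clauses and blocks.

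Given $B$, choose in each clause one disjunct that is true in $B$. Call its block *on* and the others *off*. Form $B^*$ by adding the following edges to $B$.

| Where | Edges |
|---|---|
| Every clause | $r'\to r$ |
| Every block | $v\to y$; $\;s\to z$; $\;s\to m$; $\;z\to z'\to t$; $\;z\to t$; $\;c\to t$ for each $c\in S$ |
| A block that is on | $u\to y\to z\to o$; $\;s\to r$ |
| A block that is off | $u\to z\to y\to o$ |

The result is acyclic, and no new edge points into $W$. This proves (i).

*The studies.* Put in $\mathcal U$ each pair of variables mentioned in the following list. The list also gives the outcome of that study in every $B^*$.

- **(P1)** Within a block: $u\sim y,z,z',t,o$; $\;z\sim s,y,z',t,o$; $\;v\sim y$; and $u\not\sim s$.
- **(P2)** The variables $u$ and $s$ of a block are independent of every variable in $W$ and of every variable in any other block.
- **(P3)** Within a clause: $r\sim m$ and $r\sim r'$. For each of its blocks, $m\sim z$ and $r\not\sim y$.
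- **(P4)** The variable $m$ is independent of every variable not belonging to its clause. The variable $r'$ is independent of every other variable except $r$.

The dependences can be read from the edges. For the independences, note that $u,s,r'$ have no parents. The descendants of $u$ lie in its block, those of $s$ lie in its block or among its clause's $m$ and $r$, and the only proper descendant of $r'$ is $r$. The proper ancestors of $m$ are the variables $s$ of its clause. The proper ancestors of $r$ are $r'$ and the $s$ of the block that is on, and that $s$ is not an ancestor of any $y$.

For each block, also put the following studies in $\mathcal U$.

| Study | Outcome in every $B^*$ |
|---|---|
| $\{u,y,o\}$ | $[u,y,o]$ |
| $\{u,z,o\}$ | $[u,z,o]$ |
| $\{u,z,z'\}$ | $[u,z,z']$ |
| $\{c,v,y\}$, for each $c\in W\setminus\{v\}$ | $[c,v,y]$ |
| $\{z,z',t\}$ | no independences |
| $\{x,t\}\cup S$ | the common outcome on $\{x\}\cup S$, together with $x\perp t\mid S$ |

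Claim (iv) and the claims about size and computation are now evident.

*Proof of (ii).* It remains to verify the second table. By Lemma 1(b), each of the first four rows specifies a complete outcome. The dependences $u\sim o$ and $u\sim z'$ hold by directed paths, and $c\sim y$ follows from the first admissibility condition. For the independences:

- The only parent of $z'$ is $z$, so $u\perp z'\mid z$.
- If the block is on, $z$ is the only parent of $o$, so $u\perp o\mid z$. In the moral graph for $\{u,y,o\}$, the only outside neighbor of $\{o,z,s\}$ is $y$, so $u\perp o\mid y$.
- If the block is off, $y$ is the only parent of $o$, so $u\perp o\mid y$. In the moral graph for $\{u,z,o\}$, the only outside neighbor of $\{u,s\}$ is $z$, so $u\perp o\mid z$.
- In the moral graph for $\{c,v,y\}$, the only member of $W$ adjacent to a new variable is $v$, so $c\perp y\mid v$.

The fifth row holds because $z,z',t$ are pairwise adjacent.

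In the last row, statements that do not mention $t$ are decided by $B$, and are covered by the second admissibility condition. Those that mention $t$, other than $x\perp t\mid S$, are false by the third condition, because the graph described there is a subgraph of $B^*$.

To check $x\perp t\mid S$, consider the moral graph for $\{x,t\}\cup S$. If the block is off, the new variables in this graph are $t,z',z,u,s$. Their neighbors in $W$ all lie in $S$, so $S$ separates $x$ from $t$. If the block is on, $y$ is also present, and the neighbors in $W$ lie in $S\cup\{v\}$. A path from $x$ to $t$ avoiding $S$ must then reach $v$ before leaving $W$. But on $W\setminus S$ this moral graph coincides with the moral graph for $\{x,v\}\cup S$ in $B$. Since the block is on, $x\perp v\mid S$ holds in $B$, and so there is no such path.

*Proof of (iii).* Let $H$ be any DAG on $V$ with the listed outcomes. All relations below refer to $H$.

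**Step 1: $W$ is ancestral.** Give each new variable a *marker*. The marker of $s$ is $s$, and the marker of every other variable in its block is $u$. The marker of $m$ is $m$, and the marker of $r$ and $r'$ is $r'$. Each new variable stands in the relation $\sim$ to its marker. By Lemma 1(a), it cannot be an ancestor of any variable that is independent of its marker.

By (P2) and (P4), no new variable is an ancestor of a member of $W$. For the same reason, a new variable that is an ancestor of a block's $t$ must lie in that block or be the $m$ of its clause.

**Step 2: in each clause, some block has $z\not\leadsto y$.** Let $c$ be a common ancestor of $r$ and $m$. By (P4), $c$ belongs to the clause. It is neither $r$ nor $r'$, since their marker is independent of $m$. So $c$ is $m$ or lies in a block, and by (P1) and (P3), $c\sim z$ for some block of the clause. As $c\leadsto r$, we get $r\sim z$. Since $r\not\sim y$, Lemma 1(a) gives $z\not\leadsto y$. Fix this block, and let $x\perp v\mid S$ be its statement.

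**Step 3: $y\leadsto z$.** We have $y\not\leadsto u$, because $v\sim y$ and $v\not\sim u$. We have $z\not\leadsto u$, because $s\sim z$ and $s\not\sim u$. Apply Lemma 1(c) to $[u,y,o]$ and $[u,z,o]$, and use Step 2.

**Step 4: some directed path from $v$ to $y$ contains no other member of $W$.** A common ancestor of $v$ and $y$ lies in $W$, by Step 1. Take a directed path from it to $y$, and let $c$ be the last member of $W$ on the path. If $c\ne v$, the rest of the path is open given $v$, contradicting $c\perp y\mid v$.

**Step 5: $z\leadsto t$.** We have $[u,z,z']$, $z\not\leadsto u$, and $z'\not\perp t\mid z$. Let $c$ be an ancestor of $t$. If $c\in W$, then $c\sim v$, either trivially or by the outcome of $\{c,v,y\}$. Since $v\leadsto z$, it follows that $c\sim z$. If $c\notin W$, then $c\sim z$ by Step 1, (P1), and (P3). So Lemma 1(d) applies.

**Step 6: the clause is true.** Steps 3–5 give a directed path from $v$ to $t$. It leaves $W$ at its first edge and cannot return, so it avoids $S$. A walk from $x$ to $v$ that was open given $S$ could be extended along this path to an open walk from $x$ to $t$. Since $x\perp t\mid S$, we conclude that $x\perp v\mid S$. □

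By (i), we may add to $\mathcal U$ any study inside $W$ on which all members of $\mathcal B$ agree, without disturbing (ii) or (iii).

Two of the lower bounds use Mayo-Wilson's example of many mediators, in the following form.

**Lemma 3** *If a DAG has $k-1\ge1$ directed paths from $e$ to $f$ with pairwise disjoint interiors, then adding the edge $e\to f$ changes the outcome of no study of at most $k$ variables.*

**Proof:** The new graph is acyclic, and every old dependence persists. A conditioning set has at most $k-2$ members, so it misses the interior of one of the paths. In an open walk of the new graph, replace each use of $e\to f$ by that path. The result is an open walk of the old graph. □

**Proof of Theorem 1:** Let $W$ consist of $C$, two variables $h,h'$, variables $p_a,q_a$ for each target $a$, and a variable $w_{ab}$ for each ordered pair of distinct targets. For an order $P\in\mathcal F$, let $B_P$ have these edges:

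1. $h\to p_a$, $\;h'\to p_a$, and $p_a\to a\to q_a$, for each $a$.
2. $a\to p_b$, $\;q_a\to p_b$, and $p_b\to w_{ab}$, if $a<b$ in $P$.
3. $a\to w_{ab}$ and $q_a\to w_{ab}$, if $a\ne b$ and $a\not<b$ in $P$.

This graph is acyclic and has causal order $P$. Let $\mathcal B=\{B_P:P\in\mathcal F\}$, and consider the statements

$$\sigma^+_{ab}:\ a\perp w_{ab}\mid p_b,\qquad\qquad \sigma^-_{ab}:\ a\perp q_b\mid p_a .$$

They are admissible. The first condition holds because $w_{ab}$ and $q_b$ descend from both $h$ and $h'$, the only parentless variables. The second holds because $a\sim p_a$ and $a\sim p_b$ in every $B_P$. The third follows from Lemma 1(b). By the local Markov property, $B_P$ satisfies $\sigma^+_{ab}$ when $a<b$ in $P$, and satisfies $\sigma^-_{ab}$ otherwise.

Take a formula $\varphi$ in conjunctive normal form, in the propositions "$a<b$", that is true of exactly the orders in $\mathcal F$. One clause for each excluded order will do. Replace each literal $a<b$ by $\sigma^+_{ab}$ and each literal $a\not<b$ by $\sigma^-_{ab}$. The resulting clauses are true in every $B_P$. Apply Lemma 2, and add these studies, whose outcomes are the same in every $B_P$:

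- The pairs showing $h\not\sim h'$, $\;h'\sim p_a$, and $c\sim a$, for all $a\in C$ and $c\in W\setminus C$.
- The triples showing $[h,p_a,a]$ and $[h,a,q_a]$.
- The triples $\{a,q_a,w_{ab}\}$. These show no independences, since any two of their members are joined by a directed path avoiding the third.

Every study has at most three variables and at most one target. The graphs $B_P^*$ are indistinguishable, and $B_P^*$ has causal order $P$. Let $G$ be any one of them. Then every order in $\mathcal F$ survives.

Conversely, let $H\equiv_{\mathcal U}G$. Neither $p_a$ nor $a$ is an ancestor of $h$ in $H$, since both are dependent on $h'$. By Lemma 1(c),

$$p_a\leadsto a\leadsto q_a .$$

Every $c\in W$ satisfies $c\sim a$. For a non-target this was measured, and for a target it follows from $p_c\sim a$ and $p_c\leadsto c$. Since $W$ is ancestral, Lemma 1(d) applies with $(z,z',t)=(a,q_a,w_{ab})$, and yields $a\leadsto w_{ab}$.

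If $H$ satisfies $\sigma^+_{ab}$, a directed path from $a$ to $w_{ab}$ must contain $p_b$. Hence $a\leadsto p_b\leadsto b$. If $H$ satisfies $\sigma^-_{ab}$, then $a\not\leadsto b$: otherwise there would be a directed path from $a$ to $q_b$, and by acyclicity it would avoid $p_a$. So each statement implies, in $H$, the literal it replaced. By Lemma 2(iii), the causal order of $H$ satisfies $\varphi$, and so belongs to $\mathcal F$.

For the lower bound I use a known reduction (compare Textor, Idelberger, and Liśkiewicz 2015). Given any $G$, let $H$ have an edge from each parentless variable of $G$ to each of its proper descendants, and no other edges. Two variables are dependent just in case they share a parentless ancestor, so $G$ and $H$ agree on all studies of two variables. But $H$ has no directed path through three variables. Hence, if $|C|\ge3$, such studies cannot realize a set consisting of one linear order. □

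I prove Theorem 3 next, because Theorem 2 depends on it.

**Proof of Theorem 3:** Let $K$ be a set of $d$ new variables, and let $W=C\cup K$. Call a DAG *padded* if its parentless variables are exactly the members of $K$ and every other variable has exactly $d$ parents. Extend each $D\in\mathcal F$ to a padded DAG $B_D$ on $W$ by adding edges from $K$ to $C$. Let $\mathcal B=\{B_D:D\in\mathcal F\}$.

*Claim.* In a padded DAG, $x\not\perp y\mid T$ whenever $\{x,y\}\cup T\not\subseteq K$ and $T$ does not contain the whole parent set of any variable outside $K$.

To see this, take a topologically earliest ancestor of $\{x,y\}\cup T$ outside $K$. Its parent set is $K$, so $K$ is complete in the moral graph. From each of $x$ and $y$ one can reach $K$ by repeatedly passing to a parent outside $T$. This connects $x$ to $y$ while avoiding $T$, and proves the claim.

The members of $K$ are jointly independent. So the claim shows that all the $B_D$ agree on every subset of $W$ with at most $d+1$ members.

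Every statement $x\perp b\mid S$ with $b\in C$ and $|S|=d$ is admissible. The first condition holds because $b$ descends from every member of $K$. The second was just shown. For the third, adding $t$ leaves the graph padded, and all its parent sets lie in $W$. By the claim, an independence within $\{x,t\}\cup S$ that mentions $t$ must condition on $d$ members of $W$. So $t$ is one of its two endpoints. The other endpoint cannot be a parent of $t$, and must therefore be $x$.

Let $\Sigma_D$ be the set of statements $x\perp b\mid S$ in which $b$ is a target, $S$ is its parent set in $B_D$, and $x\in W\setminus S$ is a non-descendant of $b$ in $B_D$. Every member of $\mathcal B$ satisfies

$$\bigvee_{D\in\mathcal F}\ \bigwedge\Sigma_D .$$

Distribute this formula into clauses and apply Lemma 2. Add, as studies, all subsets of $W$ with at most $d+1$ members. Every study has at most $d+2$ variables. The graphs $B_D^*$ are indistinguishable, and $B_D^*$ has restriction $D$. Let $G$ be any one of them.

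Now let $H\equiv_{\mathcal U}G$. Then $W$ is ancestral in $H$, and $H$ satisfies all of $\Sigma_D$ for some $D\in\mathcal F$. Three facts follow.

1. No target $b$ is an ancestor of any $g\in K$ in $H$. For since $d\ge2$, there is another $g'\in K$, and the studies show $b\sim g'$ and $g\not\sim g'$.
2. Every target $b$ has at least $d$ parents in $H$. Otherwise its parent set $T\subseteq W$ would omit some $g\in K$. By the first fact, $b\perp g\mid T$. This statement has at most $d+1$ variables, and by the claim it is false in $G$.
3. Every parent of a target in $H$ is adjacent to it in $B_D$. For any two members of $W$ that are nonadjacent in $B_D$, at least one of them a target, are separated by a statement of $\Sigma_D$.

Proceed through the targets in reverse topological order of $B_D$. Suppose that all targets later than $b$ have the same parents in $H$ as in $B_D$. Then the children of $b$ in $B_D$ are its children in $H$. By the third fact, the parents of $b$ in $H$ are among its $d$ parents in $B_D$. By the second fact, the two parent sets are equal.

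Hence the restriction of $H$ is $D$, and $\mathcal F$ is realized. Since all parents of targets lie in $C\cup K$, the first fact also gives:

$(\dagger)$ In every $H\equiv_{\mathcal U}G$, each directed path between targets consists of targets.

For the lower bound, let $D$ have edges $a\to c_i\to b$ for $i=1,\dots,d$, and no others. If $G$ has restriction $D$, then by Lemma 3, adding $a\to b$ changes no study of at most $d+1$ variables. Such studies therefore cannot realize $\{D\}$. □

**Proof of Theorem 2:** Enumerate $C$ as $c_1,\dots,c_n$. Form $C'$ by adding variables $b^1,\dots,b^n$ for each $b\in C$. For $D\in\mathcal F$, let $D'$ be the graph on $C'$ with the chains $b^1\to\dots\to b^n\to b$, and with $c_i\to b^i$ whenever $D$ contains $c_i\to b$. Then $D'$ is acyclic, each of its variables has at most two parents, and its relative graph on $C$ is $D$.

Realize $\{D':D\in\mathcal F\}$ as in the proof of Theorem 3, with targets $C'$ and $d=2$. The studies have at most four variables. By $(\dagger)$, a surviving theory whose restriction to $C'$ is $D'$ has relative graph $D$ on $C$. So $\mathcal F$ is realized.

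For the lower bound, let $D$ have edges $a\to c\to b$ and $a\to c'\to b$, and no others. Suppose that $G$ has relative graph $D$. Then $G$ has directed paths $\pi$ and $\pi'$ from $a$ to $b$ whose only interior targets are $c$ and $c'$ respectively. Neither of $c,c'$ is an ancestor of the other.

Among the vertices that $\pi$ shares with $\pi'$, let $e$ be the last before $c$ and $f$ the first after $c$. On $\pi'$, the vertex $e$ precedes $c'$ and $f$ follows it, since otherwise one of $c,c'$ would be an ancestor of the other. The segments of $\pi$ and $\pi'$ from $e$ to $f$ have disjoint interiors. By Lemma 3, adding $e\to f$ changes no study of at most three variables. But the resulting relative graph contains $a\to b$. Such studies therefore cannot realize $\{D\}$. □

**Proof of Theorem 4:** Take a description of length $L$. For each extra letter, add two new targets $e,e'$, and replace the letter by the proposition $e<e'$. An order on the enlarged set that satisfies the new formula restricts to a member of $\mathcal F$. Conversely, every member of $\mathcal F$ extends to such an order, since the new pairs are disjoint from one another and from $C$. Apply the proof of Theorem 1 to the new formula. There are $O(n+L)$ targets, so $|W|=O((n+L)^2)$, and Lemma 2 adds $O(L)$ variables. This proves the first bound.

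For the second, fix a realization with $N$ variables. To certify that an order belongs to $\mathcal F$, guess a graph $H$ on $V$. Check that it is acyclic, that it has the given causal order, and that it agrees with $G$ on the $O(N^k)$ statements covered by the studies. Each check takes polynomial time, by moralization. By Cook (1971), a polynomial-time verification can be expressed by a formula of polynomial length in conjunctive normal form with extra letters. Hence $L\le N^{O(k)}$.

The decision problem is in coNP, since a counterexample $H$ can be guessed and checked in the same way. For hardness, let $\psi$ be any formula in conjunctive normal form. Represent its letters by disjoint pairs of targets, as above. Add two further targets $a,b$, and add the literal $a<b$ to every clause. The order $P$ whose only relation is $a<b$ satisfies the resulting formula. So the proof of Theorem 1 yields $G=B_P^*$ and $\mathcal U$ in polynomial time. Some order with $a\not<b$ survives just in case $\psi$ is satisfiable. Thus $a$ causes $b$ in every $H\equiv_{\mathcal U}G$ if and only if $\psi$ is unsatisfiable. □
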